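# When Equality Constraints Make Constraint-Weighted Kernel Regression Parametric

Claude

*Autonomous unpublished manuscript*

**Abstract:** Constraint-weighted kernel regression imposes restrictions by reweighting the responses. We ask which local polynomial fits remain available when the restriction is a linear differential equation, such as constant returns to scale or additivity, and the predictors are continuously distributed. For a Gaussian kernel and an equation that has solutions of the smoother's degree, imposing it at every observation almost surely leaves those polynomials and nothing else. A local linear fit in logarithms under constant returns is then exactly Cobb–Douglas. For sufficiently smooth kernels of the biweight family, constant coefficients, two or more predictors, and standard design and bandwidth conditions, a large multiple of $n$ random constraint points forces the fit to equal one polynomial on nearly all of the domain. On a fine lattice, this collapse survives a polynomially small tolerance. For bounded data with a large response level, the associated bootstrap test of constant returns can reject a true null hypothesis with probability tending to one, and can have power tending to zero.

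*Key words and phrases:* Constant returns to scale, equality constraints, hypothesis testing, local polynomial regression, locking.

## 1. Introduction

Many restrictions on a regression function are equations. Constant returns to scale says that the partial derivatives of a log production function sum to one, and additivity says that mixed partial derivatives vanish. Each leaves an infinite-dimensional class of functions, so one expects an estimator to stay nonparametric after either is imposed.

Hall and Huang (2001) made a kernel estimator monotone by reweighting the observations. Du, Parmeter and Racine (2013), henceforth DPR, extended this to several predictors and to linear equalities and inequalities in the derivatives, and added a bootstrap test. Their application imposes constant returns on a local linear fit at each of 171 observations. The method has been taken up in productivity analysis (Parmeter et al. (2014)) and serves as a benchmark for later estimators (Yagi et al. (2020)). The consistency theory of DPR concerns inequalities that are strict off a hyperplane, and so does not cover equalities. We have found no description of the fits that an equality leaves available.

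In this paper we give one, for random designs.

- For the Gaussian kernel and some compactly supported relatives, we find the exact rank of the constraints at the observations. If the equation has solutions of the smoother's degree, these are the only admissible fits (Theorem 1).
- For polynomial kernels such as the biweight, we obtain an asymptotic collapse from $O(n)$ random constraint points (Theorem 2), and from approximate constraints on a fine lattice (Theorem 3).
- In the setting of Theorem 1, with bounded data and a large response level, the bootstrap test of constant returns behaves like a one-sided test for heteroskedasticity (Theorem 4).

Theorems 1–3 describe the feasible set. They therefore hold for any distance between weights, and whether or not negative weights are allowed.

The closest earlier work is in numerical analysis, where the loss of approximating power under a differential constraint is called *locking* (Babuška and Suri (1992)). Dolbow and Belytschko (1999) and Huerta and Fernández-Méndez (2001) studied it for moving least squares, that is, local polynomial fitting, by numerical experiment and modal analysis. Sommariva and Vianello (2024) proved that radial basis collocation matrices at random points are almost surely invertible, and we borrow their use of analyticity and of induction on the points. Our matrices are typically singular, and each entry depends on all neighboring observations, so identifying the null space takes further arguments. Our connectivity condition is the trilateration ordering of network localization (Aspnes et al. (2006)).

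Section 2 describes the estimator and the test, Section 3 states the results, and Section 4 applies them to constant returns and additivity. Section 5 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2. The Estimator under an Equality Constraint

### 2.1. The estimator

We observe $(X_i,Y_i)\in\mathbb R^r\times\mathbb R$, $i=1,\dots,n$. Let $\mathcal P$ be the polynomials of degree at most $q$, let $m=\dim\mathcal P$, and let $\phi$ be the vector of their monomials. With weights $w_j(x)=\prod_l k\{(x_l-X_{jl})/h_l\}$, the local polynomial fit to $y\in\mathbb R^n$ is $\hat g_y(x)=\phi(x)'\theta(x)$, where

$$G(x)=\sum_j w_j(x)\phi(X_j)\phi(X_j)',\qquad \theta(x)=G(x)^{-1}\sum_j w_j(x)\phi(X_j)y_j. \tag{2.1}$$

The estimator of DPR is $\hat g_y$ with $y_i=np_iY_i$. The weights $\hat p$ minimize $D(p)=\sum_i(p_i-1/n)^2$ subject to $\sum_ip_i=1$ and to the constraints. We study the constraint

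$$L\hat g_y(x)=c(x),\qquad x\in\mathcal X. \tag{2.2}$$

Here $L\neq0$ is a linear differential operator with polynomial coefficients, $c$ is a polynomial, and $\mathcal X$ is a set of constraint points.

DPR differentiate the fitted surface, and we call these *exact* derivatives. Software often reports the fitted coefficients instead, which replaces $L\hat g_y$ by $(L\phi)'\theta$. Our results cover both conventions, the second whenever $L\mathcal P\ne\{0\}$.

Put

$$\mathcal F_c=\{P\in\mathcal P:LP=c\},\qquad \kappa=\dim\mathcal F_0 .$$

If $y_i=P(X_i)$ with $P\in\mathcal P$, then $\hat g_y=P$. So every member of $\mathcal F_c$ yields a solution of (2.2). The question is whether there are others.

### 2.2. The bootstrap test

The test rejects for large $D(\hat p)$. Bootstrap responses are formed from the constrained fit and independent draws from its residuals, centered or not, with the design held fixed. The $P$ value $P_B$ is the fraction of $B$ bootstrap statistics $D(p^*)$ that exceed $D(\hat p)$.

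## 3. Theoretical Properties

The asymptotic results use the following conditions.

**Assumption A1.**

(i) The $X_i$ are independent, with a common density that is supported on a box $\mathcal I$ and is bounded above and away from zero there.

(ii) The bandwidths equal a nonrandom $h$, with $h\to0$ and $nh^r/\log n\to\infty$.

### 3.1. Constraints at the observations

**Assumption A2.** For some $0<a\le\infty$, the kernel vanishes outside $(-a,a)$. On that interval $k=k_0e^{k_1}>0$, where $k_0$ and $k_1$ are even rational functions without poles there, and $k_1$ is not constant.

This covers the Gaussian and truncated Gaussian kernels, the bump $\exp\{-1/(1-u^2)\}$, and the biweight multiplied by $e^{-\vartheta u^2}$ for any $\vartheta\neq0$.

Call observations $i\neq j$ *neighbors* if $w_j(X_i)>0$. Call the design *linked* if, in some ordering, the first $m$ observations are mutual neighbors and each later one has at least $m$ neighbors among its predecessors.

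**Theorem 1.** *Suppose that Assumption A2 holds, that $(X_1,\dots,X_n)$ has a joint density, and that the bandwidths are fixed. Let $\mathcal X=\{X_1,\dots,X_n\}$. Then (i) and (ii) hold almost surely on the event that the design is linked.*

(i) *The map $y\mapsto\{L\hat g_y(X_i)\}_{i\le n}$ has rank $n-\kappa$. If $\mathcal F_c\ne\emptyset$, then $y$ satisfies (2.2) if and only if $y_i=P(X_i)$ for all $i$ and some $P\in\mathcal F_c$. In that case $\hat g_y=P$.*

(ii) *If $\mathcal F_c=\emptyset$, $\kappa\geq1$ and $L\mathcal P\neq\{0\}$, then (2.2) has no solution.*

(iii) *The design is always linked if $a=\infty$ and $n\ge m$. Under Assumption A1 it is linked with probability tending to one.*

For the Gaussian kernel this is a finite-sample statement. It holds simultaneously over any countable set of bandwidths, so it covers cross-validation over such a set. Further constraints only shrink the feasible set, and deleting $j$ constraint points adds at most $j$ parameters to the solution space.

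The result does not follow from counting $n$ equations in $n$ unknowns. If $k$ is a polynomial on its support and all observations are neighbors, the constraints involve only a bounded number of moments of $y$. Their rank is then bounded in $n$. Polynomial kernels need a different argument.

### 3.2. Constraints on a grid

**Assumption A3.** The kernel is $k(u)=(1-u^2)_+^\gamma$ for an integer $\gamma\geq1$, and $L$ has constant coefficients. If derivatives are exact, $\gamma$ is at least the order of $L$. The set $\mathcal J$ is a fixed closed box of positive volume in the interior of $\mathcal I$.

**Theorem 2.** *Suppose that Assumptions A1 and A3 hold and that $r\ge2$. For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $\mathcal X$ consist of $N\geq C_\epsilon n$ independent uniform points in $\mathcal J$, independent of the design. Then, with probability tending to one, for every solution $y$ of (2.2) there is a $P\in\mathcal F_c$ such that $\hat g_y=P$ on a subset of $\mathcal J$ of volume at least $(1-\epsilon)|\mathcal J|$.*

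Order $n$ is the natural scale, since $N$ equations remove at most $N$ degrees of freedom from $y$. The space $\mathcal P$ is closed under convergence in measure. Hence a regression function outside $\mathcal P$ is not estimated consistently on $\mathcal J$ once $N/n$ is large enough, even if it satisfies the equation.

The next result allows the equation to hold only approximately. Let $\tau(y)$ be the maximum of $|L\hat g_y-c|$ over $\mathcal J\cap n^{-4}\mathbb Z^r$.

**Theorem 3.** *Suppose that Assumptions A1 and A3 hold. There is a constant $C_0$ such that, with probability tending to one, for every $y\in\mathbb R^n$ some $P\in\mathcal P$ satisfies*

$$\sup_{\mathcal J}|\hat g_y-P|+\sup_{\mathcal J}|LP-c|\le n^{C_0}\tau(y).$$

In particular, imposing the equation throughout $\mathcal J$ gives an exactly polynomial fit there.

### 3.3. Asymptotic behavior of the test

**Assumption A4.** We have $q=1$, $L=\sum_l\partial/\partial x_l$, $c=1$ and $\mathcal X=\{X_1,\dots,X_n\}$. Also $Y_i=\lambda+g(X_i)+\varepsilon_i$, where $g$ is bounded and the errors are independent, identically distributed, bounded, centered, and independent of the design.

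When $Y$ is log output, the level $\lambda$ reflects the unit of measurement. If the conclusion of Theorem 1 holds and no $Y_i$ is zero, the estimator is the $\hat P$ that solves

$$\min_{P\in\mathcal F_1}\sum_i\Big\{\frac{P(X_i)}{Y_i}-1\Big\}^2\quad\text{subject to}\quad\sum_i\frac{P(X_i)}{Y_i}=n. \tag{3.1}$$

The minimum is $n^2D(\hat p)$. Neither the kernel nor the bandwidth appears in (3.1).

Let $P_0$ minimize $E\{g(X)-P(X)\}^2$ over $\mathcal F_1$, and put

$$\Gamma=\operatorname{Cov}\big[\{g(X)-P_0(X)\}^2,\;P_0(X)\big].$$

**Theorem 4.** *Suppose that Assumptions A1, A2 and A4 hold and that $\Gamma\neq0$. There is a $\lambda_0$, depending on $g$ and on the laws of $X$ and $\varepsilon$, such that the following holds for each fixed $\lambda\geq\lambda_0$ and any $B\geq1$. As $n\to\infty$, $P_B\to0$ in probability if $\Gamma<0$, and $P_B\to1$ in probability if $\Gamma>0$.*

Thus the test rejects when the squared residuals of a linear fit are negatively correlated with its fitted values.

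## 4. Two Illustrations

### 4.1. Constant returns to scale

With inputs and output in logarithms, constant returns is the constraint of Assumption A4. The set $\mathcal F_1$ consists of the functions $b_0+b'x$ with $\sum_lb_l=1$. Under Theorem 1 the local linear estimate is therefore Cobb–Douglas, and a local quadratic estimate would be translog.

Display (5.5) of DPR multiplies each derivative by $x_l$. This is our constraint if $x_l$ denotes the input in levels. If it denotes the regressor itself, then $L=\sum_lx_l\,\partial/\partial x_l$, and Theorem 1(ii) shows that no weights satisfy it.

Both testing errors occur. Write $\bar x$ for the mean of the coordinates of $x$, and take $\lambda$ large as in Theorem 4.

*A false null that is retained.* Let $g(x)=\rho\bar x$ with $\rho\neq1$, so that returns to scale equal $\rho$. Let the coordinates of $X$ be independent and identically distributed with positive third central moment. Then $\bar X$ is uncorrelated with every contrast, so $P_0=\bar x+(\rho-1)E\bar X$ and

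$$\Gamma=(\rho-1)^2E(\bar X-E\bar X)^3>0.$$

The power tends to zero.

*A true null that is rejected.* Let $r=2$ and take the constant-returns CES technology

$$g(x)=2\log\{(e^{x_1/2}+e^{x_2/2})/2\}=\bar x+\zeta(x_1-x_2),\qquad \zeta(w)=2\log\cosh(w/4).$$

Let $E_0$ denote expectation under the uniform law on $[-1,1]^2$, and put $\chi=(\zeta-E_0\zeta)^2-E_0(\zeta-E_0\zeta)^2$. Give $X$ the density $\{1-\delta\bar x\chi(x_1-x_2)\}/4$ on that square, for a small $\delta>0$.

Under the uniform law, $\bar X$ is symmetric about zero given $X_1-X_2$. So $X_1-X_2$ keeps its symmetric distribution, and $P_0=\bar x+E_0\zeta$. Hence $\Gamma=-\delta E_0(\bar X^2\chi^2)<0$, and the rejection probability tends to one.

### 4.2. Additivity

DPR regard additive models as a special case of their constraints. Take $L=\partial^2/\partial x_1\partial x_2$ and $c=0$, with exact derivatives. Then $\mathcal F_0=\mathcal P$ for $q\le1$. Under Theorem 1, this one restriction makes the local linear estimate affine in all predictors and makes the Nadaraya–Watson estimate constant. Theorems 2 and 3 give the corresponding statements for the biweight kernel.

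## 5. Discussion

The collapse arises because reweighting must produce a function in the range of the original smoother, and that range contains very few solutions of the equation. Projection methods are not confined to this range. For additivity they give smooth backfitting, which attains one-dimensional rates (Mammen, Linton and Nielsen (1999)).

Our results have limits. Theorem 1 concerns exact solutions. Gaussian kernel matrices can be badly conditioned, so a numerical solver may stop at a different fit. We have not reanalyzed the data of DPR, whose kernel in that application is not stated. The constants $C_\epsilon$ and $C_0$ are not optimized, and our theorems do not cover coarse grids. The sharp tolerance at which collapse begins remains open, as does the case of polynomial kernels constrained only at the observations.

## Supplementary Material

### S1. Proof of Theorem 1

We use a classical fact.

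**Lemma S1.** *Let $F_1,\dots,F_p$ be rational functions with complex coefficients, no two differing by a constant. Let $U_1,\dots,U_p$ be nonzero rational functions. Then $\sum_jU_je^{F_j}$ does not vanish identically on any nonempty open set.*

*Proof.* Take a shortest vanishing sum and divide by its first term. It becomes $1+\sum_{j\ge2}U_je^{F_j}=0$ with nonconstant $F_j$. Each partial derivative gives a shorter relation, whose coefficients must all vanish. So $U_2e^{F_2}$ is a nonzero constant and $e^{F_2}$ is rational. But on a complex line along which $F_2$ is nonconstant, $e^{F_2}$ has an essential singularity, possibly at infinity. ∎

For part (iii), all observations are neighbors if $a=\infty$. Otherwise partition $\mathcal I$ into a grid of boxes with sides between $ah/4$ and $ah/3$. By a binomial tail bound, each box contains at least $m$ observations with probability tending to one. Observations in the same or adjacent boxes are neighbors. Listing the boxes so that each is adjacent to an earlier one gives the required ordering.

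For parts (i) and (ii), rescale so that $h_l=1$ and $k(0)=1$, and write $K(u)=\prod_lk(u_l)$. There are finitely many neighbor graphs, so we fix one that is linked in the order $1,\dots,n$. Let $\Omega$ be the open set of designs that have this graph and have no $|X_{il}-X_{jl}|$ equal to $a$.

A design is *generic* if it avoids the zero sets of finitely many nonzero polynomials. For a generic design, interpolation from $\mathcal P$ at any $m$ observations has a unique solution.

Let $M$ be the matrix of the map in (i), and let $\mathbf c=\{c(X_i)\}_{i\le n}$. The space $\mathcal F_0$ supplies $\kappa$ independent null vectors of $M$. It therefore suffices to prove $\operatorname{rank}M\geq n-\kappa$ for (i), and $\operatorname{rank}(M,\mathbf c)\ge n-\kappa+1$ for (ii).

*Step 1: the kernel weights can be treated as free variables.* For each pair of neighbors introduce a variable $t_{ij}=t_{ji}$, and put $t_{ii}=1$. In computing row $i$ of $M$, replace the nonzero weights near $x=X_i$ by

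$$v_j(x)=t_{ij}K(x-X_j)/K(X_i-X_j).$$

Since $k'/k$ is rational, each derivative of $v_j$ at $X_i$ is $t_{ij}$ times a rational function of $X_i-X_j$. This gives a matrix $M(X,t)$ of rational functions, whose value at $t_{ij}=K(X_i-X_j)$ is $M$. The denominators are nonzero there for a generic design, because each observation has at least $m-1$ neighbors.

Suppose that a minor of $(M(X,t),\mathbf c)$ is a nonzero rational function. After the substitution, its numerator is a sum of terms

$$U_\mu(X)\exp\Big\{\sum_{i<j}\mu_{ij}\sum_lk_1(X_{il}-X_{jl})\Big\}$$

over distinct integer vectors $\mu$, with $U_\mu$ nonzero and rational. Applying $\partial^2/\partial X_{i1}\partial X_{j1}$ to the exponent gives $-\mu_{ij}k_1''(X_{i1}-X_{j1})$. Here $k_1''\not\equiv0$, because $k_1$ is even and nonconstant. So no two exponents differ by a constant.

By Lemma S1, this analytic function vanishes identically on no component of $\Omega$. It is therefore nonzero almost everywhere.

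It now suffices to find, for a generic design, one $t$ that gives the required rank. We add the observations one at a time and write $M_i$ for the matrix built from the first $i$. Set $t_{ij}=1$ among the first $m$. Any $t_{ij}$ not assigned below is zero.

*Step 2: the case $L\mathcal P\neq\{0\}$.* With $m$ observations, the fit is the interpolating polynomial. So $M_m$ has rank $\dim L\mathcal P=m-\kappa$ at a generic design. Under the conditions of (ii), the space spanned by $L\mathcal P$ and $c$ has dimension $m-\kappa+1\le m$, and the augmented matrix has this rank.

For $i>m$, choose a set $W$ of $m-1$ earlier neighbors and put $t_{ij}=\epsilon>0$ for $j\in W$. The local fit in row $i$ uses exactly $m$ observations, so it interpolates them and does not depend on $\epsilon$. The diagonal entry of this row is

$$L\ell(X_i)/\ell(X_i),\qquad \ell(x)=\det\{\phi(x),\phi(X_j):j\in W\}.$$

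This is generically nonzero. Otherwise $L$ would annihilate every Lagrange basis, and hence all of $\mathcal P$.

As $\epsilon\to0$, the earlier rows converge to $(M_{i-1},0)$. The limit of $M_i$ is thus block triangular with a nonzero last diagonal entry. For small $\epsilon$, the rank rises by at least one, with or without the appended column. Induction gives both rank bounds.

*Step 3: the case $L\mathcal P=\{0\}$.* Here derivatives are exact and $\kappa=m$. For $i>m$, give small positive $t_{ij}$ to $m$ earlier neighbors. Row $i$ is supported on $m+1$ observations and annihilates $\mathcal P$. It is therefore a multiple of a vector that does not depend on $t$ and has no zero entry on these observations.

Suppose the multiple is not identically zero in $t$. Then we can let the new $t_{ij}$ tend to zero through values where it is nonzero. After dividing the row by this multiple, the block triangular argument again raises the rank by one.

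It remains to show that the row is not identically zero in $(X,t)$. Write the $m$ neighbors as $W\cup\{o\}$, and let $\ell_j$, $j\in W\cup\{i\}$, be the Lagrange basis for $W\cup\{i\}$. Let $y$ be the $o$th unit vector. Solving (2.1) in this basis gives

$$\hat g_y(x)=\frac{v_o(x)\sum_j\ell_j(x)\ell_j(X_o)/v_j(x)}{1+v_o(x)\sum_j\ell_j(X_o)^2/v_j(x)}.$$

Let $t_{ij}\to\infty$ for $j\in W$, then divide by $t_{io}$ and let $t_{io}\to0$. The entry $L\hat g_y(X_i)$ converges to

$$\ell_i(X_o)\,(\tilde LK)(X_i-X_o)/K(X_i-X_o).$$

Here $\tilde L$ is the constant-coefficient operator defined by $(\tilde Lf)(X_i)=L\{\ell_if/K(\cdot-X_i)\}(X_i)$. It does not depend on $X_o$. It has the same top-order part as $L$ at $X_i$, so it is generically nonzero.

By Lemma S1, $k$ is not an exponential polynomial on $(-a,a)$. Hence $k,k',k'',\dots$ are linearly independent, and so are the partial derivatives of $K$. Thus $\tilde LK\not\equiv0$, and the limit is nonzero for generic $X_o$. ∎

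### S2. Crossing the edge of a kernel window

Assume A1 and A3. Below, $C$ denotes constants that do not depend on $n$, $y$ or the design. All polynomials have degree at most a constant $D_0$, and $\|U\|$ is the largest absolute coefficient of $U$. Note that $h\ge1/n$ for large $n$. We use three standard facts.

- **(P1)** $\|UV\|\ge\|U\|\|V\|/C$, by compactness.
- **(P2)** If $\xi$ has a bounded density on a fixed box, then $\Pr\{|U(\xi)|<\epsilon\|U\|\}\le C\epsilon^{1/D_0}$ (Carbery and Wright (2001)). So for polynomially many pairs $(U,\xi)$, each with $\xi$ independent of $U$, all satisfy $|U(\xi)|\ge n^{-C}\|U\|$ with probability tending to one.
- **(P3)** On a bounded product grid with spacing $n^{-4}$ and $D_0+1$ points per axis, $\|U\|\le n^C\max|U|$, by Lagrange interpolation.

The *window* of observation $j$ is $X_j+(-h,h)^r$, and its *$l$-edges* are the numbers $X_{jl}\pm h$. The corresponding hyperplanes cut $\mathcal J$ into at most $(2n+1)^r$ open *cells*. On a cell, the *active set* $S$ of observations whose windows contain $x$ is constant. Active sets $S$ and $S+i=S\cup\{i\}$, with $i\notin S$, are *adjacent* if they belong to cells that share a facet.

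From now on, $w_j$ denotes the polynomial $\prod_l\{1-(x_l-X_{jl})^2/h^2\}^\gamma$ on all of $\mathbb R^r$. Define $G_S$ and $\theta_S$ by (2.1) with sums over $S$, and put $\Delta_S=\det G_S$. The rational function $\theta_S$ agrees with $\theta$ on the cells with active set $S$.

Let $(L_1,\psi)=(L,\phi)$ for exact derivatives, and $(L_1,\psi)=(\text{identity},L\phi)$ for fitted coefficients. Let $d\le\gamma$ be the order of $L_1$. Define the polynomials

$$E_S=\Delta_S^{d+1}\{L_1(\psi'\theta_S)-c\},\qquad R_{S,i}=\Delta_S\{y_i-\phi(X_i)'\theta_S\}.$$

The rank-one update formula for least squares gives

$$\theta_{S+i}-\theta_S=\frac{w_iR_{S,i}}{\Delta_S\Delta_{S+i}}\operatorname{adj}(G_S)\,\phi(X_i). \tag{S.1}$$

**Lemma S2.** *Let $u$ be analytic near $z$, and suppose that every exponent in its Taylor series at $z$ is at least $d$ in each coordinate. Then its Taylor coefficients of degree at most $D_0$ are bounded by $C$ times the largest Taylor coefficient of $L_1u$ of degree at most $D_0-d$.*

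*Proof.* The second set of coefficients is a fixed linear function of the first, so it suffices to prove injectivity. Order exponents by degree and then lexicographically. Let $\beta$ be the smallest exponent in $u$, and let $\sigma$ be the largest in $L_1$, so that $|\sigma|=d$. The order respects addition, so only this pair contributes to the exponent $\beta-\sigma$ in $L_1u$. Its contribution is nonzero because $\beta\geq\sigma$ in each coordinate. ∎

**Lemma S3.** *With probability tending to one, the following hold.*

(a) *For each $l$, the $l$-edges and the endpoints of the $l$th side of $\mathcal J$ are at least $n^{-3}$ apart.*

(b) *Interpolation at any $m$ observations has a unique solution. The entries of $G(x)^{-1}$ are at most $n^C$ in absolute value on $\mathcal J$, and $n^{-C}\le\|\Delta_S\|\le n^C$ for every active set.*

(c) *For all adjacent $S$ and $S+i$, and all $y$, $\ \|R_{S,i}\|\le n^C(\|E_S\|+\|E_{S+i}\|)$.*

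*Proof.* Part (a) fails with probability $O(n^2\cdot n^{-3})$.

For (b), (P2) shows that every determinant $\det\{\phi(X_{j_1}),\dots,\phi(X_{j_m})\}$ with distinct indices is at least $n^{-C}$ in absolute value. As in the proof of Theorem 1(iii), every $x\in\mathcal J$ has $m$ observations within $h/2$ in each coordinate. Their weights are bounded below, so $\det G(x)\ge n^{-C}$. The remaining claims follow, since the coefficients of $G_S$ are at most $n^C$.

For (c), put $b_S(x,z)=\psi(x)'\operatorname{adj}\{G_S(x)\}\phi(z)$. By (a) and (P3), each cell contains a point where $|\psi(x)|\geq n^{-C}$. By (b), $|\operatorname{adj}\{G_S(x)\}\psi(x)|\ge n^{-C}$ at that point. Hence $\|b_S\|\geq n^{-C}$.

If $S$ and $S+i$ are adjacent, then $S$ is one of the at most $(2n+1)^r$ active sets of the sample with $X_i$ deleted. This family and its polynomials are independent of $X_i$. Let $z_i=X_i+(h,\dots,h)$ be a corner of the $i$th window. Apply (P2) to $\Delta_S$, and to the largest coefficient of $b_S$ viewed as a polynomial in $x$. For all adjacent pairs this gives

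$$|\Delta_S(z_i)|\ge n^{-C},\qquad\|b_S(\cdot,X_i)\|\ge n^{-C}.$$

Since $w_i(z_i)=0$, we also have $\Delta_{S+i}(z_i)=\Delta_S(z_i)$.

Let $u=\psi'(\theta_{S+i}-\theta_S)$. By (S.1),

$$\Delta_S\Delta_{S+i}\,u=w_i\,b_S(\cdot,X_i)\,R_{S,i}. \tag{S.2}$$

The polynomial $w_i$ is divisible by $\prod_l(x_l-z_{il})^d$, so Lemma S2 applies to $u$ at $z_i$. Moreover,

$$L_1u=E_{S+i}/\Delta_{S+i}^{d+1}-E_S/\Delta_S^{d+1}.$$

The Taylor coefficients of this function at $z_i$, up to degree $D_0$, are at most $n^C(\|E_S\|+\|E_{S+i}\|)$. A bound of the same form therefore holds for the coefficients of $u$, and then for the norm of the polynomial (S.2). Finally, $\|w_i\|\geq1/C$ because $w_i(X_i)=1$, and (P1) gives (c). ∎

### S3. Proof of Theorem 2

Given $y$, call an active set *good* if $E_S\equiv0$. By Lemma S3(c) and (S.1), adjacent good sets satisfy

$$\theta_{S+i}\equiv\theta_S\quad\text{and}\quad\phi(X_i)'\theta_S\equiv y_i. \tag{S.3}$$

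Fix $\epsilon<1/64$, and put $\nu=nh^r$ and $\eta=h/\nu$. We will choose a large $T$ and then a small $\delta<1$, both depending on $\epsilon$.

Divide each side of $\mathcal J$ into equal intervals of length between $\delta h/4$ and $\delta h/2$. Let $Q=\prod_lQ_l$ range over the boxes in which each $Q_l$ is a union of two consecutive intervals. There are $O(h^{-r})$ such boxes.

An observation is *relevant* to $Q$ if its window meets $Q$. With probability tending to one, each box has at most $C\nu$ relevant observations.

*Step 1: regularity of the design.* Fix $Q$ and $l\in\{1,2\}$. Call $t\in Q_l$ *regular* if $(t,t+T\eta)\subset Q_l$ and the $l$-edges of relevant observations in this interval satisfy three conditions:

- There are at least $m+1$ of them.
- They and $t$ are pairwise at least $\eta/T^2$ apart.
- Each of their windows covers $Q$ in all coordinates other than $l$.

Since $Q_l$ is shorter than $2h$, these edges belong to distinct observations.

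First let the sample size be Poisson with mean $n$. The edges in $Q_l$ then form a Poisson process with intensity between $1/(C\eta)$ and $C/\eta$. Those violating the third condition have intensity at most $C\delta/\eta$. Here $C$ does not depend on $T$ or $\delta$. So any $t$ with $(t,t+T\eta)\subset Q_l$ is irregular with probability at most

$$\Pr\{\mathrm{Poisson}(T/C)\le m\}+C/T+CT\delta.$$

Choose $T$ and then $\delta$ to make this at most $\epsilon$.

Cut $Q_l$ into intervals of length $T\eta$, whose number is of order $\nu$. The irregular proportions in alternate intervals are independent. By Hoeffding's inequality, the irregular proportion of $Q_l$ exceeds $3\epsilon$ with probability at most $2e^{-\nu/C'}$, where $C'$ depends on $\epsilon$.

Conditioning on the sample size being $n$ multiplies this bound by at most $3\sqrt n$. Since $\nu/\log n\to\infty$, with probability tending to one the irregular proportion is at most $3\epsilon$ for all $Q$ and both $l$.

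*Step 2: most active sets are good.* Condition on the design, fix $Q$, and reveal the constraint points one at a time. Let $V_j$ be the affine set of relevant responses that satisfy those of the first $j$ constraints lying in $Q$. Let $\mathcal B_j$ be the set of $x\in Q$ at which some member of $V_j$ violates the equation.

The sets $\mathcal B_j$ decrease. If the next point falls in $\mathcal B_j$, then $V_{j+1}$ is a proper affine subset of $V_j$, and this can happen at most $C\nu+1$ times. With $\beta=\epsilon/T^3$, it follows that

$$\Pr(|\mathcal B_N|>\beta|Q|)\le\Pr\{\mathrm{Binomial}(N,\beta|Q|/|\mathcal J|)\le C\nu+1\}.$$

This is at most $e^{-\nu}$ if $N\geq C_\epsilon n$ with $C_\epsilon$ large.

On a cell whose active set is not good, the equation fails almost everywhere. So with probability tending to one, for every solution $y$ and every $Q$, such cells occupy a proportion at most $\beta$ of $Q$.

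*Step 3: one polynomial.* Fix a solution $y$. Take $x\in Q$ on no edge hyperplane and with $x_l$ regular. Consider the segment of length $T\eta$ from $x$ in the $l$th coordinate direction. The active set changes along it exactly at the edges of Step 1, and each of the first $m+1$ pieces has length at least $\eta/T^2$.

If one of these pieces is not good, the segment spends a fraction at least $T^{-3}$ of its length in cells that are not good. By Fubini's theorem and Markov's inequality, this occurs for a proportion at most $T^3\beta=\epsilon$ of the points of $Q$.

For the other such $x$, let $S(x)$ be the active set at $x$. By (S.3), $\theta_{S(x)}$ interpolates $y$, identically in its argument, at the first $m$ observations crossed. It is therefore a constant vector. Those $m$ observations depend only on $x_l$, so we may write this vector as $\Theta_l(x_l)$.

Using both $l=1$ and $l=2$, we obtain

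$$\theta_{S(x)}\equiv\Theta_1(x_1)=\Theta_2(x_2)$$

on a proportion at least $1-8\epsilon$ of $Q$. By Fubini's theorem there is a value $x_2^0$ such that $\Theta_1(x_1)=\Theta_2(x_2^0)$ for a proportion at least $1-8\epsilon$ of $Q_1$. Hence $\theta_{S(x)}$ equals a single vector $\theta_Q$ on a proportion at least $1-16\epsilon$ of $Q$.

Consecutive boxes share half their volume, and $32\epsilon<1/2$, so all the $\theta_Q$ coincide. Put $P=\phi'\theta_Q$. Then $LP=c$, because the active sets involved are good. Each point lies in at most $2^r$ boxes, so $\hat g_y=P$ outside a proportion $2^{r+4}\epsilon$ of $\mathcal J$. Renaming $\epsilon$ completes the proof. ∎

### S4. Proof of Theorem 3

Write $\tau=\tau(y)$. By Lemma S3(a), every cell contains a grid of the kind in (P3). Hence $\|E_S\|\le n^C\tau$ for every active set, and Lemma S3(c) gives $\|R_{S,i}\|\le n^C\tau$.

By (P2) and Lemma S3(b), some $\xi\in\mathcal J$ has $|\Delta_S(\xi)|\geq n^{-C}$ for all active sets. For adjacent sets, (S.1) then gives

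$$|\theta_{S+i}(\xi)-\theta_S(\xi)|+|y_i-\phi(X_i)'\theta_S(\xi)|\le n^C\tau.$$

Any two cells are joined by a chain of at most $2nr$ facet crossings. So all the vectors $\theta_S(\xi)$ lie within $n^C\tau$ of a single vector $\theta_0$. Put $P=\phi'\theta_0$.

For large $n$, an observation that is active in one cell is inactive in another, so it occurs in an adjacent pair. Thus $|y_i-P(X_i)|\le n^C\tau$ for every observation that affects the fit on $\mathcal J$.

The smoother is linear and reproduces $P$. Lemma S3(b) therefore gives $|\hat g_y-P|\le n^C\tau$ on $\mathcal J$, and $|L\hat g_y-LP|\le n^C\tau$ at the lattice points. Finally, (P3) gives $\|LP-c\|\le n^C\tau$. ∎

### S5. Proof of Theorem 4

Put $s=1/\lambda$ and $Z=g(X)+\varepsilon$. For a law $F$ of $(X,Z)$, let $H(s,F)$ be the minimum over $P\in\mathcal F_1$ of

$$E_F\frac{\{Z-P(X)\}^2}{(1+sZ)^2}\quad\text{subject to}\quad E_F\frac{Z-P(X)}{1+sZ}=0,$$

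and let $P_{s,F}$ be the minimizer. The set $\mathcal F_1$ is closed under adding constants. By Theorem 1 and (3.1), with probability tending to one,

$$\hat P=\lambda+P_{s,F_n},\qquad nD(\hat p)=s^2H(s,F_n),$$

where $F_n$ is the empirical law. The same reduction holds for the bootstrap samples, which have the same design.

*Expansion in $s$.* Consider laws $F$ with the given marginal for $X$ and with $|Z|\le C$. Let $P_F$ be the least squares fit of $Z$ in $\mathcal F_1$. The residual $e=Z-P_F(X)$ is orthogonal to $\mathcal F_0$, which contains the constants. At $P=P_F+b$ with $b\in\mathcal F_0$, the objective equals

$$Ee^2+Eb(X)^2-2sE(e^2Z)+O(s\|b\|+s\|b\|^2+s^2).$$

Some constant $b=O(s)$ is feasible, and $Eb(X)^2\geq\|b\|^2/C$. Hence, uniformly over these laws,

$$P_{s,F}=P_F+O(s),\qquad H(s,F)=Ee^2-2sE(e^2Z)+O(s^2). \tag{S.4}$$

*Limits in $n$.* Now let $F$ be the true law, fix a small $s$, and write $P_s=P_{s,F}$. Both $H$ and its minimizer are continuous functions of finitely many bounded moments. So $P_{s,F_n}\to P_s$ and $nD(\hat p)\to s^2H(s,F)$ in probability.

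The bootstrap moments have conditional variance $O(1/n)$. Their conditional means are averages over pairs of observations and are Lipschitz in $P_{s,F_n}$. Hence $nD(p^*)\to s^2H(s,F^*)$ in probability, where $F^*$ is the law of

$$\big(X,\;P_s(X)+Z'-P_s(X')-\mu_s\big).$$

Here $(X',Z')$ is an independent copy of $(X,Z)$. The constant $\mu_s=O(s)$ is the mean residual if the residuals are centered, and is zero otherwise.

*Comparison.* Under $F$, we have $P_F=P_0$, $e=g(X)-P_0(X)+\varepsilon$, and

$$E(e^2Z)=E\{e^2P_0(X)\}+Ee^3.$$

Under $F^*$, the least squares residual $e^*$ is the centered version of $Z'-P_s(X')$, and it is independent of $X$. Since $P_s-P_0\in\mathcal F_0$ is $O(s)$ and orthogonal to $e$,

$$Ee^{*2}=Ee^2+O(s^2),\qquad E(e^{*2}Z^*)=Ee^2\,EP_0(X)+Ee^3+O(s),$$

where $Z^*$ is the response under $F^*$. Applying (S.4) to both laws gives

$$H(s,F)-H(s,F^*)=-2s\operatorname{Cov}\{e^2,P_0(X)\}+O(s^2)=-2s\Gamma+O(s^2).$$

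For small $s$, therefore, $EP_B=\Pr\{D(p^*)>D(\hat p)\}$ tends to $0$ if $\Gamma<0$ and to $1$ if $\Gamma>0$. Since $0\le P_B\le1$, the theorem follows. ∎

## References

Aspnes, J., Eren, T., Goldenberg, D. K., Morse, A. S., Whiteley, W., Yang, Y. R., Anderson, B. D. O. and Belhumeur, P. N. (2006). A theory of network localization. *IEEE Trans. Mobile Comput.* **5**, 1663–1678.

Babuška, I. and Suri, M. (1992). On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* **29**, 1261–1293.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Dolbow, J. and Belytschko, T. (1999). Volumetric locking in the element free Galerkin method. *Internat. J. Numer. Methods Engrg.* **46**, 925–942.

Du, P., Parmeter, C. F. and Racine, J. S. (2013). Nonparametric kernel regression with multiple predictors and multiple shape constraints. *Statist. Sinica* **23**, 1347–1371.

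Hall, P. and Huang, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Ann. Statist.* **29**, 624–647.

Huerta, A. and Fernández-Méndez, S. (2001). Locking in the incompressible limit for the element-free Galerkin method. *Internat. J. Numer. Methods Engrg.* **51**, 1361–1383.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27**, 1443–1490.

Parmeter, C. F., Sun, K., Henderson, D. J. and Kumbhakar, S. C. (2014). Estimation and inference under economic restrictions. *J. Productivity Anal.* **41**, 111–129.

Sommariva, A. and Vianello, M. (2024). Unisolvence of unsymmetric random Kansa collocation by Gaussians and other analytic RBF vanishing at infinity. arXiv:2405.18550.

Yagi, D., Chen, Y., Johnson, A. L. and Kuosmanen, T. (2020). Shape-constrained kernel-weighted least squares: Estimating production functions for Chilean manufacturing industries. *J. Bus. Econom. Statist.* **38**, 43–54.
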